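\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\psum}{\sideset{}{'}\sum}

\begin{document}
\title{On the Consistency of the Complete $k$-means Algorithm:\\ the $k^{5/2}$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the sample size $m$ must grow with the number of clusters $k$ if $k$-means, with Lloyd's iteration run to termination, is to cluster a one-dimensional population almost optimally. For a smooth positive density on an interval, the approximation ratio of $k$-means++ tends to $1$ if and only if $m/k\to\infty$. With uniformly random seeds and a non-uniform density the threshold is $m\asymp k^{5/2}$, with no logarithmic factor. Above it, every fixed point of the iteration is almost optimal. For $k\ll m\ll k^{5/2}$, the ratio tends to an explicit constant greater than $1$, even after $e^{o(k)}$ restarts.

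The cause is that sampling noise pins the centres. Whatever $k$, the seeds and the number of iterations, the net number of centres that pass a given point is $O(m^{2/5})$ in expectation, and this order is exact.
\end{abstract}

\section{Introduction}

A large data set is often clustered through a random sample of it. One expects this to be harmless once every cluster receives many sample points. We show that for $k$-means this expectation can be right or polynomially wrong, depending on the initialisation.

The cost of a set of centres $z=\{z_1,\dots,z_k\}$ under a distribution $\nu$ is
\begin{equation}\label{cost}
J(z,\nu)=\int D(x,z)^2\,\nu(dx),\qquad D(x,z)=\min_i\|x-z_i\|,
\end{equation}
and $J_{opt}(\nu)$ denotes its minimum. The algorithm used in practice first picks $k$ sample points as seeds. In $k$-means-random they are picked uniformly without replacement. In $k$-means++ \cite{AV} the first is uniform, and each further one is picked with probability proportional to its squared distance from the earlier ones. Lloyd's iteration \cite{Ll} then repeatedly moves every centre to the mean of its cluster, until nothing moves. Throughout this paper both names refer to the \emph{complete} algorithms, iteration included.

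K{\l}opotek \cite{Kl} pointed out that classical consistency theorems describe the exact minimiser of (\ref{cost}), which neither algorithm computes. He studied the consistency of the seeding stage of $k$-means++ for fixed $k$. He also observed in experiments that $k$-means++ stabilises as the sample grows, while $k$-means-random remains poor on large samples. This leaves the question that matters for subsampling: how many points do the complete algorithms need in order to find $k$ good centres for the population?

We answer this question on the line, as $k\to\infty$. This is the setting of Lloyd's original quantiser, and of weight sharing in neural networks \cite{HMD}. It also isolates the effect of sampling. As we shall see, \emph{every} fixed point of the population iteration is almost optimal here, so any failure is caused by the sample alone. We find that $m\gg k$ points suffice for $k$-means++, whereas $k$-means-random needs of the order of $k^{5/2}$. In between, the sample estimates the cost of every set of centres with vanishing relative error, and yet the iteration cannot change the large-scale distribution of its seeds.

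\section{Previous work}

Pollard \cite{Po} proved the consistency of the exact minimiser. Arthur and Vassilvitskii \cite{AV} bounded the expected approximation ratio of $k$-means++ seeding by $8(\ln k+2)$. Reddy \cite{Re} has determined its exact worst case, which is $2\ln k+O(1)$. Analyses for a fixed density and many centres \cite{CPR,SAJ} retain the factor $\log k$. These guarantees, like \cite{Kl}, take no credit for the iteration.

The closest work on the iteration is that of Sabin and Gray \cite{SG}. They showed that, for fixed $k$, fixed points for the sample approach fixed points for the population. Convergence of the population iteration is treated in \cite{Ki,PCP}, and a continuum limit of the related gradient flow on the line in \cite{CGI}. There are finite-sample guarantees under separation or margin conditions \cite{LZ,Lev}. Known examples of failure use separated clusters \cite{Aw}, or a dimension that is large compared with the sample \cite{Led}. Neither feature is present here. We know of no earlier result that identifies the sample size, as a function of $k$, at which bad fixed points disappear.

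We use two published theorems. The first is the classical quantisation formula.

\begin{theorem}[{\cite[Theorem 6.2]{GL}}]\label{zador}
If $P$ has a density $f$ on $\mathbb R$ and a finite moment of some order greater than $2$, then $k^2J_{opt}(P)\to\frac1{12}(\int f^{1/3})^3$.
\end{theorem}

\begin{theorem}[Brennan and Durrett \cite{BD}]\label{bd}
Start from $[0,1]$ and let each interval of length $u$ split independently at rate $u^\alpha$, where $\alpha>0$, at a relative position with a fixed bounded density. The number of intervals at time $t$, divided by $t^{1/\alpha}$, converges almost surely to a constant in $(0,\infty)$.
\end{theorem}

Some ideas come from the theory of elastic interfaces in random media. The scaling argument that suggests our exponent is Larkin's \cite{La}. Our comparison lemma is an analogue of Middleton's no-passing rule \cite{Mi}. Proving pinning by a stationary supersolution follows Dirr, Dondl and Scheutzow \cite{DDS}, although our construction of one is different. No theorem from that field is used.

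\section{In the limit behaviour of the complete algorithms}

\subsection{Notation and assumptions}

Let $P_m$ be the empirical distribution of $m$ independent points from a distribution $P$ on $\mathbb R$ with density $f$. Our main assumption is
\begin{itemize}
\item[(A)] $f$ is positive and continuously differentiable on $[0,1]$, and zero elsewhere.
\end{itemize}
For one theorem the following weaker assumption is enough. It covers Gaussians and their finite mixtures.
\begin{itemize}
\item[(A$'$)] The support of $P$ has a locally finite partition into intervals $I$ with $P(I)\le\frac12$ and $\sum_IP(I)^{2/5}<\infty$. On each of them $f$ is positive and $C^1$, and $|I|\sup_I|f'/f|\le1$.
\end{itemize}

Centres are listed as $z_1<\dots<z_k$, and the iteration preserves this order. Ties are assigned to the right, and a centre with an empty cluster stays where it is. A step that moves a centre lowers the sample cost, so the iteration reaches a fixed point.

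Under (A) all centres lie in $[0,1]$. We define boundaries and gaps by
\[
b_i=\tfrac12(z_i+z_{i+1}),\qquad g_i=z_{i+1}-z_i\qquad(0<i<k),
\]
and $b_0=0$, $b_k=1$, $g_0=2z_1$, $g_k=2(1-z_k)$. Cell $i$ is $[b_{i-1},b_i)=[z_i-g_{i-1}/2,\,z_i+g_i/2)$, and $w_i$ is its width. If a prime halves the terms $i=0$ and $i=k$, then
\begin{equation}\label{gapcost}
\psum_i g_i=1,\qquad J(z,P)=\bigl(1+O(\max_i g_i)\bigr)\,\frac1{12}\psum_i f(b_i)g_i^3 .
\end{equation}
For a positive continuous probability density $\lambda$ on $[0,1]$, Bennett's integral \cite{Be} is $B(\lambda)=\frac1{12}\int f\lambda^{-2}$. By H\"older's inequality its unique minimiser is $\lambda^*=f^{1/3}/\int f^{1/3}$. The value $B(\lambda^*)$ is the limit in Theorem \ref{zador}.

For an interval $I$, let $\disc(I)$ be the supremum of $|P_m(I')-P(I')|$ over its subintervals $I'$. The letters $c,C$ denote positive constants that do not depend on $k$ or $m$.

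\subsection{Main result}

\begin{theorem}\label{main}
Assume (A), and let $k\to\infty$ and $m/k\to\infty$. The ratio $J(z,\nu)/J_{opt}(\nu)$ has the following limits in probability, both for $\nu=P$ and for $\nu=P_m$.
\begin{itemize}
\item[(a)] For the output of $k$-means++ it tends to $1$.
\item[(b)] If $m/k^{5/2}\to0$, then for the output of $k$-means-random it tends to
\[
\frac{B(f)}{B(\lambda^*)}=\frac{\int_0^1 f^{-1}}{\bigl(\int_0^1 f^{1/3}\bigr)^3},
\]
which exceeds $1$ unless $f$ is uniform. The same holds for the best of $e^{o(k)}$ runs on the same sample.
\item[(c)] If $m/k^{5/2}\to\infty$, it tends to $1$ uniformly over all fixed points of the iteration. In particular this holds for $k$-means-random.
\end{itemize}
If instead $m/k$ stays bounded, there is $c>0$ such that both algorithms have $J(z,P)\ge(1+c)J_{opt}(P)$ with probability tending to $1$.
\end{theorem}

Part (b) rests on a statement that holds for all $k$ at once. Let $N_t(x)$ be the number of centres to the left of $x$ after $t$ iterations.

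\begin{theorem}\label{flux}
Assume (A$'$). For every $x$ there is a function $r_m(x)$ of the sample, with $\E\,r_m(x)\le C_f\,m^{2/5}$, such that
\[
|N_t(x)-N_0(x)|\le r_m(x)
\]
for all $k$, all sets of $k$ initial centres and all $t$.
\end{theorem}

The following heuristic is not used in the proofs, but explains their scales. With $n=m/k$ points per cluster, noise changes the ratio of adjacent gaps by about $n^{-1/2}$. Over $N$ clusters this displaces the centres by $N^{3/2}n^{-1/2}$ gaps. At $N\approx n^{1/3}$ the displacement is a whole gap, so different configurations meet essentially independent noise and a favourable one is available. Noise can therefore sustain a systematic change of $(Nn)^{-1/2}=n^{-2/3}$ per cluster. A wrong density of centres corresponds to a change of $1/k$ per cluster. The two balance at $m=k^{5/2}$.

We first prove Theorem \ref{flux}. We then describe the fixed points for large samples, show that the iteration always evens out its seeds locally, and analyse the two seedings.

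\subsection{Pinning: proof of Theorem \ref{flux}}

A \emph{barrier} of size $r$ on $[x,y)$ is a sequence
\[
x=a_0=c_1\le a_1\le c_2\le\dots\le c_r\le a_r=y
\]
with two properties. First, $c_i+c_{i+1}\le2a_i$ for $i<r$. Second, the sample points in $[a_{i-1},a_i)$, if there are any, have mean strictly less than $c_i$. Barriers on adjacent intervals can be concatenated. An interval without sample points has a barrier of size $1$.

\begin{lemma}\label{compare}
Suppose that $[x,y)$ has a barrier of size $r$ and all sample points are less than $y$. Then $N_t(x)\ge N_0(x)-r$ for all $t$, however ties are broken.
\end{lemma}

\begin{proof}
We may assume $j=N_0(x)-r\ge0$. Initially $z_{j+i}<c_i$ for $i=1,\dots,r$. We show that one step preserves these inequalities.

They imply that the cell of $z_{j+i}$ begins strictly to the left of $a_{i-1}$, and that all its sample points are less than $a_i$. Its cluster thus consists of some points less than $a_{i-1}\le c_i$, together with an initial segment of the sample points in $[a_{i-1},a_i)$. A nonempty initial segment has mean less than $c_i$. So the new centre is less than $c_i$, and this is also true if the cluster is empty. In particular $z_{j+1}<x$ at all times.
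\end{proof}

We must find short barriers. We do so for a Poisson sample, scaled to have density about $1$.

\begin{lemma}\label{short}
Let $\Pi$ be a Poisson process on $[0,M)$ with Lipschitz intensity $\mu$, where $e^{-1}\le\mu\le e$ and $|\mu'|\le\mu/M$. The least size $r$ of a barrier for $\Pi$ on $[0,M)$ satisfies $\E[r\,\mathbf 1_{\Pi\ne\emptyset}]\le CM^{2/5}$, with an absolute constant $C$.
\end{lemma}

\paragraph{The scan.}
Extend $\mu$ by a constant beyond $M$, and extend $\Pi$ accordingly. We read $\Pi$ from left to right, treating the position $y$ as time. The state is a pair $(s,S)$ with $S\le0$, initially $(0,0)$. Between points of $\Pi$, $s$ grows at unit speed and $S$ is constant. At a point of $\Pi$:
\begin{itemize}
\item if $S+s<0$, replace $S$ by $S+s$;
\item otherwise make a \emph{cut}, and replace $(s,S)$ by $(-s,-s)$.
\end{itemize}
We also allow ourselves to raise $S$ at any moment, keeping $S\le0$. A scan in which we do not do this is called \emph{free}.

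Almost surely no point of $\Pi$ arrives when $s=0$, so $s>0$ just before each cut. Take the cuts as the $a_i$. Between consecutive cuts $y-s$ is constant, and we take this \emph{current centre} as $c_i$. Then $c_i+c_{i+1}=2a_i$. The sum of $X-c_i$ over the points $X$ read in the current cell is at most $S$, and it is negative if there is such a point. Stopping at $M$, and replacing the last centre by $M$ if it exceeds $M$, gives a barrier. Its size is one more than the number of cuts.

In particular $r\le1+|\Pi|$, which proves Lemma \ref{short} for bounded $M$. For large $M$ we must make the cells grow. We measure their size by
\[
Q=\tfrac12\mu s^2-S\ \ge\ \tfrac12\mu s^2 .
\]
Between points, $Q'=\mu s+\frac12\mu's^2$. At a point of $\Pi$ the jump of $Q$ is $-s$, plus $2s+S\in[0,2s]$ if there is a cut. For a free scan, with left limits in the integrands,
\begin{equation}\label{dQ}
dQ=-s\,(d\Pi-\mu\,dy)+\tfrac12\mu's^2\,dy+(2s+S)\mathbf 1_{\rm cut}\,d\Pi .
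\end{equation}
Just after a cut made at $s=v$ we have
\begin{equation}\label{cut}
Q=\tfrac12\mu v^2+v .
\end{equation}
The current centre advances by $2v$, and the next cut is at least $v$ away. So while $Q\ge q\ge1$, consecutive cuts are at least $c\sqrt q$ apart.

By (\ref{dQ}), $Q$ is nearly a martingale. We obtain growth by running two scans on the same points and keeping the better one.

\paragraph{Two scans.}
Let $\eta,\eps\in(0,1)$ be small constants, let $q_0$ be a large constant, and put $q_1=(\eps M)^{6/5}$. We may assume $q_1\ge q_0$. Suppose that $Q=q\in[q_0,q_1]$ at position $y_0$. Put
\[
n=\sqrt{2q/\mu(y_0)},\quad N=\eta n^{1/3},\quad \Delta=q/N,\quad y_1=y_0+2nN,\quad y_2=y_1+\frac{nN}{100}.
\]
Scan $A$ is free. Let $\tau$ be the first position where $Q^A<q/2$, or $y_2$ if that comes earlier. Scan $B$ agrees with $A$ until the first $y_*\ge y_0$ at which $s=0$. If $y_*<\tau$, it then raises $S$ by $\Delta$, which is allowed because $S=-Q\le-q/2$ there. Apart from this, $B$ is free.

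Let $G$ be the event that $Q^A$ and $Q^B$ stay in $[q/2,2q]$ on $[y_0,y_2]$ and that $Q^B(y_2)\ge Q^A(y_2)+\Delta$.

\begin{lemma}\label{branch}
There are absolute constants $\eta,p>0$ such that, for all small enough $\eps$ and large enough $q_0$, we have $\Pr(G)\ge p$ from every such starting state.
\end{lemma}

\begin{proof}
We show that the two scans are out of phase by position $y_1$. A small change in the intensity of $\Pi$ then favours $B$. Note that $nN^2/M\le Cq^{5/6}/M\le C\eps$. Once $\eta$ is fixed, $1/N$ and $N^2/n$ can be made as small as we wish by increasing $q_0$.

Define a new law under which $\Pi$ has the predictable intensity $\mu+u$, where
\[
u=\frac{3\Delta}{y_2-y_1}\cdot\frac{1}{s^A-s^B}\quad\text{if } y_1<y\le y_2 \text{ and } |s^A-s^B|\ge n/2,
\]
and $u=0$ otherwise. Then $|u|\le C/N^2<\mu/2$. The likelihood ratio is
\[
\Lambda=\exp\Bigl(-\int u\Bigr)\prod_{y\in\Pi}\bigl(1+u(y)/\mu(y)\bigr).
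\]
Its square is $\exp(\int u^2/\mu)$ times the likelihood ratio for the intensity $(\mu+u)^2/\mu$. Hence $\E\Lambda^2\le\exp(Cn/N^3)=\exp(C\eta^{-3})$. By the Cauchy--Schwarz inequality it is enough to show that $G$ has probability at least $1/2$ under the new law.

Let $\sigma$ be the first position where $|Q-q|>9\Delta$ for one of the scans, or $y_2$ if that comes earlier. Before $\sigma$ both scans have $|s|\le1.1n$, and each makes at most $CN$ cuts. For each scan, (\ref{dQ}) gives on $[y_0,\sigma]$
\begin{equation}\label{tilt}
Q(y)=q-\Delta\,\mathbf 1_{\{\text{scan }B,\ y\ge y_*\}}-\int_{y_0}^y su+\mathrm{Err}(y).
\end{equation}
The error has three parts. The first is a martingale under the new law, with second moment at most $Cn^3N\le C\eta^3\Delta^2$. The second comes from $\mu'$ and is at most $CqnN/M\le C\eps\Delta$. The third comes from the cuts and is at most $CnN\le C\Delta N^2/n$.

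Choose $\eta$ small, and then $\eps$ small and $q_0$ large. By Doob's inequality, with probability at least $1/2$ both errors stay within $\Delta/100$ on $[y_0,\sigma]$. We work on this event. Since $\int|su|\le6.6\Delta$, we get $|Q-q|\le7.61\Delta$ on $[y_0,\sigma]$. Therefore $\sigma=y_2$.

Write $\pm a$ for a quantity of modulus at most $a$. By (\ref{cut}), a cut after which $Q=q+a\Delta$, with $|a|\le8$, advances the current centre by
\[
2n+\frac{an}N+O\Bigl(1+\frac n{N^2}+\frac{n^2N}M\Bigr)=2n+(a\pm0.01)\frac nN .
\]
For cuts in $(y_*,y_1]$ the advance is therefore $2n\pm0.02n/N$ in scan $A$, and $2n-(1\pm0.02)n/N$ in scan $B$. For later cuts it is $2n\pm8n/N$ in both.

We have $y_*\le y_0+2.2n$, and the current centre is always within $1.1n$ of $y$. So each scan makes $N+O(1)$ cuts in $(y_*,y_1]$ and at most $N/200+O(1)$ cuts in $(y_1,y_2]$. Adding the advances, we find that throughout $[y_1,y_2]$
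\[
y-s^A\in y_*+2n\mathbb Z\pm0.1n,\qquad y-s^B\in y_*-n+2n\mathbb Z\pm0.1n .
\]
Thus $|s^A-s^B|\ge0.8n$ there, and $\int(s^A-s^B)u=3\Delta$. Now (\ref{tilt}) gives $Q^B(y_2)-Q^A(y_2)=2\Delta\pm0.02\Delta$. Hence $G$ occurs.
\end{proof}

\begin{proof}[Proof of Lemma \ref{short}]
We use the potential $V(q)=(1/q+1/q_1)^{-1/3}$, with $V(0)=0$. It is increasing and concave. Direct differentiation gives
\[
qV'(q)\le V(q)\le q_1^{1/3},\qquad |V''(q)|\le Cq^{-5/3},\qquad V'(q)\ge cq^{-2/3}\ \text{ for } q\le2q_1 .
\]
For a free scan with $Q\ge q_0/2$ we have $|s|\le Q/2$, and the drift of $V(Q)$ is at least
\begin{equation}\label{drift}
V'(Q)\bigl(\mu s-Q/M\bigr)+\mu\bigl(V(Q-s)-V(Q)\bigr)\ \ge\ -\eps q_1^{-1/2}-CQ^{-2/3}.
\end{equation}
Here we used $q_1^{1/3}/M=\eps q_1^{-1/2}$.

We build the scan in rounds, starting a new one as long as the position is less than $M$. The type of a round depends on the value $q$ of $Q$ at its start. Let $\delta V$ be the change of $V(Q)$ in the round. Expectations below are conditional on the past.

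\emph{Type 1: $q<q_0$.} Scan freely until $Q\ge2q_0$. A stretch of length $C\sqrt{q_0}$ without points forces this, so the round has bounded expected length and a bounded expected number of cuts. Also $\delta V\ge c$.

\emph{Type 2: $q_0\le q\le q_1$.} Run $A$ and $B$ up to $\tau$. Keep $B$ if $G$ occurs, and $A$ otherwise. The round has length at most $Cq^{2/3}$, and the kept scan makes at most $Cq^{1/6}$ cuts. By Lemma \ref{branch}, and by (\ref{drift}) applied to $A$,
\[
\E\,\delta V\ge p\,\Delta V'(2q)-C(\eps q^{1/6}+1)\ge cq^{1/6}.
\]
The last step uses $\Delta\ge cq^{5/6}$ and fixes our choice of $\eps$ and $q_0$.

\emph{Type 3: $q>q_1$.} Scan freely until $Q\le q_1$ or $y=M$. If the length is $\ell$, there are at most $2+Cq_1^{-1/2}\ell$ cuts. By (\ref{drift}), $\E\,\delta V\ge-Cq_1^{-1/2}\E\ell$.

Every round ends at a stopping time, and the choice between $A$ and $B$ uses only the points read by then. So these estimates apply to each round in turn. The increments $\delta V$ sum to at most $q_1^{1/3}$, and the rounds of type 3 have total length at most $M$. Summing over any finite number of rounds and then using monotone convergence,
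\[
\E\Bigl[\sum_{\text{type }1}1+\sum_{\text{type }2}q^{1/6}\Bigr]\le C\bigl(q_1^{1/3}+Mq_1^{-1/2}\bigr)\le CM^{2/5}.
\]
Each round of type 3 directly follows a round of another type. Hence there are finitely many rounds, the scan reaches $M$, and its expected number of cuts is at most $CM^{2/5}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{flux}]
Let $I$ be an interval from (A$'$), intersected with $[x,\infty)$, and let $M=mP(I)$. The increasing affine map of $I$ onto $[0,M)$ turns a Poisson process of intensity $mf$ into one covered by Lemma \ref{short}.

Compare the law of our sample restricted to $I$ with this Poisson law. On configurations of $j\le m$ points its density is
\[
\Pr\bigl(\mathrm{Poisson}(m-M)=m-j\bigr)\big/\Pr\bigl(\mathrm{Poisson}(m)=m\bigr).
\]
This is bounded by an absolute constant, because $M\le m/2$. So the bound of Lemma \ref{short} holds for the sample as well.

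Concatenate the shortest barriers on the intervals that contain sample points, and fill each empty stretch with a barrier of size $1$. We obtain a barrier from $x$ to beyond the last sample point, with expected size at most $1+C\sum_I(mP(I))^{2/5}$. Apply Lemma \ref{compare} and its mirror image, adding $1$ for a possible centre at $x$.
\end{proof}

\subsection{Fixed points for large samples}

From here on we assume (A).

\begin{lemma}\label{fixed}
If $k\to\infty$ and $m/k^{5/2}\to\infty$, then $\max_i|kg_i\lambda^*(b_i)-1|\to0$ in probability, uniformly over all fixed points.
\end{lemma}

The noise acting on a fixed point must be bounded uniformly over the candidates, and there are too many sets of $k$ centres for a direct union bound. We use two estimates that feed each other. Slowly varying gaps form a small family and so meet little noise, while little noise forces the gaps to vary slowly.

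\begin{proof}
By Bernstein's inequality on intervals with ends in $m^{-1}\mathbb Z$, with probability tending to $1$,
\begin{equation}\label{disc}
\disc(I)\le C\Bigl(\sqrt{\frac{|I|\log m}m}+\frac{\log m}m\Bigr)\quad\text{for all intervals } I .
\end{equation}
Fix $K>1$. In Steps 1--4 we consider any fixed point and any range $i_0<i_1$ with $kg_i\in[1/K,K]$ for $i_0\le i\le i_1$. Constants may depend on $K$, and all estimates are uniform in the fixed point and the range. We shall prove that
\begin{equation}\label{const}
f(b_{i_1})g_{i_1}^3=(1+o(1))f(b_{i_0})g_{i_0}^3 .
\end{equation}

\emph{Step 1: the equation for the gaps.}
Let $\Omega=[b_{i_0},b_{i_1})$, and on $\Omega$ let $s(x)=x-z_i$ in cell $i$. At a fixed point, $\int s\,dP_m=0$ on each cell. Put $y_i=k^2f(b_i)g_i^2$. Integrating $\int sf$ by parts gives
\begin{equation}\label{rec}
y_i-y_{i-1}=4k^2\int_{b_{i-1}}^{b_i}s^2f'\,dx-8k^2\int_{[b_{i-1},b_i)}s\,d(P_m-P).
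\end{equation}

Define $\omega=1/g_i$ on $[z_i,z_{i+1})$ for $i_0<i<i_1$. Put $\omega=1/g_{i_0}$ to the left of $z_{i_0+1}$, and $\omega=1/g_{i_1}$ from $z_{i_1}$ onwards. Let $\theta$ be the primitive of $\omega$ with $\theta(z_{i_1})=i_1$, and let $\psi(u)=u-\lfloor u+\frac12\rfloor$. Then
\[
s=\psi(\theta)/\omega\quad\text{on }\Omega,
\]
and we extend $s$ to $[0,1]$ by this formula.

Let $\kappa=\lceil\sqrt k\,\rceil$ and $L=\lfloor\log_2\kappa\rfloor$. For $0\le l\le L$, divide $[0,1]$ into $\kappa2^l$ intervals of length $h_l=1/(\kappa2^l)\ge c/k$, called the intervals of level $l$. With oscillations taken over closed intervals, put
\[
A_l=\frac1k\sum_{I\text{ of level }l}\osc_I\omega .
\]
Let $R$ be the least positive integer such that $A_l\le R\,2^{2l/3}$ for all $l\le L$.

\emph{Step 2: finite approximations.}
Let $j\le L$. Let $\chi$ be a right-continuous step function that vanishes outside $\Omega$, takes values in $\{-1,0,1\}$, and has at most $2\kappa2^j$ jumps. We approximate $F=k\chi s$ at each level $l$ with $j\le l\le L$.

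On an interval $I=[a,a+h_l)$ of level $l$, round $\theta(a)$ to $\alpha_I\in4^{-l}\mathbb Z$ and $\omega(a)$ to $\omega_I\in\kappa2^{-l}\mathbb Z$. Put
\[
\theta_l(x)=\alpha_I+\omega_I(x-a),\qquad s_l=\psi(\theta_l)/\omega_I .
\]
Obtain $\chi_l$ by rounding the jump positions of $\chi$ to $4^{-l}h_l\mathbb Z$. Let $F_l=k\chi_ls_l$. The functions $F$ and $F_l$ are bounded by $C$.

With $\delta_I=2\cdot4^{-l}+h_l\osc_I\omega$, we have $|\theta-\theta_l|\le\delta_I$ and $|\omega-\omega_I|\le\delta_I/h_l$ on $I$. Thus $|\psi(\theta)-\psi(\theta_l)|\le\delta_I$, except where $\theta_l$ is within $\delta_I$ of $\mathbb Z+\frac12$. Since $\omega_Ih_l\ge c$, the exceptional set has length at most $C\delta_Ih_l$. It follows that $k\int_I|s-s_l|\le C\delta_Ih_l$. Summing over $I$, and using $kh_l^2\le4^{-l}$ and $\|\chi-\chi_l\|_1\le C4^{-l}$, we get
\begin{equation}\label{approx}
\|F-F_l\|_2^2\le C\|F-F_l\|_1\le C4^{-l}(1+A_l)\le CR\,2^{-4l/3}.
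\end{equation}

Let $\mathcal F_{l,R}$ be the family of all functions $F_l$ that can arise with a given $R$, from any centres with the stated bounds on the gaps. It does not depend on the sample. We count its members.
\begin{itemize}
\item Each $\alpha_I$ matters only modulo $1$, and so has $4^l$ values.
\item The first $\omega_I$ has at most $C\kappa2^l$ values.
\item In units of $\kappa2^{-l}$, the successive differences of the $\omega_I$ are integers whose absolute values sum to at most $\kappa2^l(1+A_l)$. There are at most $(CR2^{2l/3})^{\kappa2^l}$ such sequences.
\item There are at most $(C4^l)^{2\kappa2^l}$ functions $\chi_l$.
\end{itemize}
Hence $\log|\mathcal F_{l,R}|\le Cu_{l,R}$, where $u_{l,R}=\kappa2^l(l+1)R$. Bernstein's inequality and a union bound give
\begin{equation}\label{bern}
\Bigl|\int\Phi\,d(P_m-P)\Bigr|\le C\Bigl(\|\Phi\|_2\sqrt{u_{l,R}/m}+u_{l,R}/m\Bigr)
\end{equation}
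for all $l$, all $R$, and all $\Phi$ in $\mathcal F_{l,R}$ or in $\mathcal F_{l,R}-\mathcal F_{l-1,R}$. The probability of failure is at most $\sum_{l,R}e^{-u_{l,R}}\to0$. The rest of the proof is deterministic, given (\ref{disc}) and (\ref{bern}).

\emph{Step 3: the noise in terms of $R$.}
Write $F=F_j+\sum_{l=j+1}^L(F_l-F_{l-1})+(F-F_L)$. By (\ref{approx}) and (\ref{bern}), the terms other than the last contribute to $|\int F\,d(P_m-P)|$ at most
\[
CR\sqrt{\frac\kappa m}\Bigl(2^{j/2}\sqrt{j+1}+\sum_{l\ge0}2^{-l/6}\sqrt{l+1}\Bigr)+\frac{CRk\log m}m .
\]

The last term is bounded and is affine on each of $O(k)$ intervals. For a function $\Phi$ that is affine on $I$,
\[
\Bigl|\int_I\Phi\,d(P_m-P)\Bigr|\le3\sup_I|\Phi|\,\disc(I),\qquad |I|^{1/2}\sup_I|\Phi|\le C\|\Phi\|_{L^2(I)} .
\]
By (\ref{disc}) and the Cauchy--Schwarz inequality, the last term contributes at most
\[
C\|F-F_L\|_2\sqrt{\frac{k\log m}m}+\frac{Ck\log m}m,
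\]
and $\|F-F_L\|_2\le CRk^{-1/3}$ by (\ref{approx}). Altogether,
\begin{equation}\label{noise}
k^2\Bigl|\int\chi s\,d(P_m-P)\Bigr|\le\zeta R\,2^{2j/3},
\end{equation}
where
\[
\zeta=C\Bigl(\sqrt{\frac{k^{5/2}}m}+\sqrt{\frac{k^{7/3}\log m}m}+\frac{k^2\log m}m\Bigr)\longrightarrow0 .
\]

\emph{Step 4: $R$ in terms of the noise.}
For each interval $I$ of level $j$, choose indices $i\le i'$ of pieces of $\omega$ meeting $I$ such that $\osc_I\omega=|1/g_i-1/g_{i'}|$. Since $1/(kg_i)=\sqrt{f(b_i)/y_i}$, equation (\ref{rec}) gives
\[
\frac1k\osc_I\omega\le C(b_{i'}-b_i)+Ck^2\Bigl|\int_{[b_i,b_{i'})}s\,d(P_m-P)\Bigr| .
\]
The intervals $[b_i,b_{i'})$ belonging to different $I$ are disjoint. On each of them let $\chi$ be the sign of the integral, and let $\chi=0$ elsewhere. Summing and applying (\ref{noise}) gives $A_j\le C+C\zeta R2^{2j/3}$. This holds for every $j\le L$, so $R\le C+C\zeta R$. Therefore $R\le C$ for large $k$.

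Now (\ref{noise}) with $j=0$ shows that the last terms of (\ref{rec}) sum to $o(1)$ over any run of consecutive cells in $\Omega$. For a single cell this gives $g_{i-1}/g_i=1+o(1)$. The first term on the right of (\ref{rec}) is then $\bigl(y_if'(b_i)/(3f(b_i))+o(1)\bigr)w_i$, and so
\[
y_i=y_{i_0}+\sum_{i_0<a\le i}\frac{f'(b_a)}{3f(b_a)}\,y_aw_a+o(1).
\]
The sequence $y_{i_0}(f(b_i)/f(b_{i_0}))^{1/3}$ satisfies the same relation. By Gronwall's inequality the two sequences differ by $o(1)$. This proves (\ref{const}).

\emph{Step 5: removing the bounds on the gaps.}
Fix $\delta>0$. By (\ref{disc}), for large $k$ we have $P_m(I)/P(I)\in[\frac12,2]$ for all $I\subset[0,1]$ with $|I|\ge\delta/k$. The mean of a cell of width at least $2\delta/k$ is thus at least a fixed fraction of that width from each end. For such a cell $g_{i-1}/g_i\in[c_0,1/c_0]$, where $c_0$ depends only on $f$.

By (\ref{gapcost}) there are two adjacent gaps, one at most $1/k$ and one at least $1/k$. So some index has $kg_i\in[c_0,1]$. Put $K_0=(2/c_0)(\max f/\min f)^{1/3}$ and $K=K_0/c_0$, and move away from this index in either direction. If all values $kg_i$ so far lie in $[1/K_0,K_0]$, the next lies in $[1/K,K]$. Then (\ref{const}) puts it in $[1/K_0,K_0]$ as well.

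Hence (\ref{const}) holds for all pairs of indices, and the numbers $f(b_i)^{1/3}g_i$ agree up to a factor $1+o(1)$. Their primed sum tends to $\int f^{1/3}$, which proves the lemma.
\end{proof}

Without the noise term, this proof shows that all fixed points of the population iteration are almost optimal, as stated in the introduction.

\subsection{What the iteration does for all sample sizes}

\begin{lemma}\label{unif}
Let $k\le m$. There is a random variable $\xi=O_P(\sqrt{k/m})$ such that every partition of $[0,1]$ into at most $2k$ intervals $I$ satisfies
\[
\sum_I|I|^2\disc(I)\le\xi\sum_I|I|^3 .
\]
Consequently $\sup_z|J(z,P_m)/J(z,P)-1|\le C\xi$.
\end{lemma}

\begin{proof}
For $|I|\ge1/m$ we have $\E\disc(I)^{12}\le C(|I|/m)^6$. This follows from the moments of the binomial count in $I$, and from the Dvoretzky--Kiefer--Wolfowitz inequality given that count. For $a=0,\dots,k-1$ put
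\[
Z_a=\sup_{l\in\mathbb N}\ l^{-2/3}\,k\disc\bigl([a/k,(a+l)/k]\bigr).
\]
Summing over $l\ge1$ gives $\E Z_a^{12}\le C(k/m)^6$.

Let $v_a/k$ be the total length of the intervals of the partition that begin in $[a/k,(a+1)/k)$. All but one of them lie inside that interval, and $\sum|I|^3\ge(2k)^{-2}$. Hence $W=\sum_a(v_a+2)^3$ satisfies $k\le W\le Ck^3\sum|I|^3$. By H\"older's inequality,
\[
k^3\sum_I|I|^2\disc(I)\le\sum_a(v_a+2)^{8/3}Z_a\le W\Bigl(\frac1k\sum_aZ_a^9\Bigr)^{1/9}.
\]
This proves the first claim.

For the second, use the $2k$ half-cells. On each of them $D^2$ is monotone with range $[0,|I|^2]$. So $|\int_ID^2\,d(P_m-P)|\le|I|^2\disc(I)$, while $\int_ID^2\,dP\ge c|I|^3$.
\end{proof}

For $H\ge1$, divide $[0,1]$ into \emph{windows} $I$ of length $H/k$, the last one possibly shorter. For a set of $k$ seeds and a positive continuous density $\lambda$, put
\[
\Xi_H=\frac1k\sum_I\Bigl|\#\{\text{seeds in }I\}-k\int_I\lambda\Bigr| .
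\]
Call a seeding \emph{$\lambda$-regular} if
\begin{itemize}
\item[(R1)] $k^3\sum_ig_i^4=O_P(1)$;
\item[(R2)] for every $\eps>0$ there is $H$ such that $\Pr(\Xi_H>\eps)\le\eps$ for all large $k$.
\end{itemize}

\begin{lemma}\label{relax}
Let $k\to\infty$ and $m/k\to\infty$. Started from $\lambda$-regular seeds, the iteration ends with $k^2J(z,P)\le B(\lambda)+o_P(1)$.
\end{lemma}

\begin{proof}
The sample cost never increases. By Lemma \ref{unif} it is therefore enough to bound the population cost after a large fixed number $T$ of steps.

Extend $\gamma_i=kg_i$ to a $2k$-periodic sequence by reflection at $0$ and $k$. Let $\|\cdot\|_p$ be the $\ell^p$ norm averaged over a period, so that $\|\gamma\|_1=1$. If every centre moved to the midpoint of its cell, $\gamma$ would become $\mathsf A\gamma$, where
\[
(\mathsf A\gamma)_i=\tfrac14(\gamma_{i-1}+2\gamma_i+\gamma_{i+1}).
\]

Let $e_i\le w_i$ be the distance of the actual new centre from that midpoint, and let $d_i$ be the value of $\disc$ on cell $i$. Then $e_i\le C(d_i+w_i^2)$. This is immediate if $d_i\ge\frac12w_i\min f$. Otherwise the cell has $P_m$-mass at least $cw_i$, and its first moment about the midpoint is at most $C(w_id_i+w_i^3)$ in modulus. By Lemma \ref{unif},
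\[
\sum e_i^3\le C\xi\sum w_i^3+C\Bigl(\sum w_i^3\Bigr)^{4/3}.
\]
Now let $\gamma$ refer to the seeds and $\gamma^{(T)}$ to the centres after $T$ steps. Induction, starting from (R1), gives
\begin{equation}\label{linear}
\|\gamma^{(T)}-\mathsf A^T\gamma\|_3=o_P(1).
\end{equation}
During these steps all gaps are $o_P(1)$, so the $b_i$ move by $o_P(1)$.

Let $\rho_i=1/\lambda(b_i)$, extended by reflection, and let $(\mathsf U\gamma)_i=(\gamma_i+\dots+\gamma_{i+h-1})/h$ for a fixed $h$. Consider the function $\mathcal E(x)=\#\{\text{seeds}\le x\}-k\int_0^x\lambda$. For $1\le i\le k-h$,
\[
\mathcal E(z_{i+h})-\mathcal E(z_i)=h\bigl(1-(1+o_P(1))(\mathsf U\gamma)_i/\rho_i\bigr).
\]
Sum the moduli over $i$ in one residue class modulo $h$. A window containing no seed of this class contributes at most its term in $k\Xi_H$. There are at most $k/h+1$ other windows, and each contributes at most its term plus $CH$. Now sum over the classes. The $O(h)$ indices next to the points of reflection are negligible by (R1), so
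\[
\|\mathsf U\gamma-\rho\|_1\le C\,\Xi_H+CH/h+o_P(1).
\]

The operator $\mathsf A^T$ is convolution with a binomial distribution, which a unit shift changes by at most $CT^{-1/2}$ in total variation. Hence $\|\mathsf A^T\gamma-\mathsf A^T\mathsf U\gamma\|_1\le ChT^{-1/2}$. Also $\|\mathsf A^T\rho-\rho\|_\infty=o_P(1)$, by continuity of $\lambda$. Therefore
\[
\|\mathsf A^T\gamma-\rho\|_1\le C\bigl(\Xi_H+H/h+hT^{-1/2}\bigr)+o_P(1).
\]
Choose $H$ by (R2), then $h$ large, then $T$ large. By (R1), $\|\mathsf A^T\gamma-\rho\|_4=O_P(1)$ uniformly in $T$. Interpolation and (\ref{linear}) now make $\|\gamma^{(T)}-\rho\|_3$ as small as we wish, with probability as close to $1$ as we wish. By (\ref{gapcost}), $k^2J$ after $T$ steps is then as close as we wish to
\[
\frac1{12}\psum_i f(b_i)\lambda(b_i)^{-2}g_i,
\]
which is a Riemann sum for $B(\lambda)$.
\end{proof}

\subsection{The two seedings}

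\begin{lemma}\label{seeds}
Let $k\to\infty$ and $m/k\to\infty$. The seeding of $k$-means-random is $f$-regular, and that of $k$-means++ is $\lambda^*$-regular.
\end{lemma}

\begin{proof}
Condition (R1) holds whenever each interval of length $l/k$, $l\ge1$, is free of seeds with probability at most $e^{-cl}$. Indeed, summing over runs of empty intervals $[a/k,(a+1)/k)$ then gives $\E\sum(kg_i)^4\le Ck\sum_ll^4e^{-cl}+Ck$.

Random seeds are $k$ independent points from $P$. They have this property, and the binomial variance gives $\E\,\Xi_H\le CH^{-1/2}+o(1)$.

We realise $k$-means++ seeding in continuous time. After the first seed, let each sample point $X$ become a centre at rate $k^3D(X)^2/m$, where $D$ is the distance to the current centres. The first $k$ centres have the required law. Let $n_t(I)$ count the centres in $I$ at time $t$.

While $I$ contains no centre, $D\ge|I|/3$ on its middle third $I'$. For $|I|\ge1/k$ this gives
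\begin{equation}\label{hole}
\Pr(n_t(I)=0)\le\E\,e^{-tk^3|I|^2P_m(I')/9}\le e^{-c|I|\min(m,\ tk^3|I|^2)}\le e^{-c_tk|I|}.
\end{equation}
Once $I$ contains a centre, $D\le|I|$ on $I$. Given the sample, $n_t(I)$ is thus dominated by $1$ plus a Poisson variable of mean $tk^3|I|^2P_m(I)$. Cutting $I$ into pieces of length $t^{-1/3}/k$ gives, for fixed $t$ and large $k$,
\begin{equation}\label{count}
\bigl(\E\,n_t(I)^2\bigr)^{1/2}\le C\bigl(1+t^{1/3}k|I|\bigr).
\end{equation}

Consider also the ideal process on an interval of length $u$ whose ends are centres, in which centres arrive with intensity $D(y)^2dy$. A piece of length $v$ splits at rate $v^3/12$, at a relative position with density $12\min(y,1-y)^2$. Let $Y(u)$ be the number of pieces at time $1$. By scaling and Theorem \ref{bd}, $Y(u)/u$ converges in probability to a constant $\beta>0$. The argument for (\ref{count}) gives $\E Y(u)^2\le C(1+u)^2$. So for every $\eps>0$,
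\begin{equation}\label{ideal}
\E|Y(u)-\beta u|\le\eps u+C_\eps\qquad\text{for all }u>0 .
\end{equation}

We claim that for fixed $t>0$,
\begin{equation}\label{local}
\lim_{H\to\infty}\limsup_{k\to\infty}\ \sup_{I=[x,x+H/k)\subset[0,1]}\E\Bigl|\frac{n_t(I)}H-\beta(tf(x))^{1/3}\Bigr|=0 .
\end{equation}
Fix $\delta\in(0,1)$, and let $I_0$ be the convex hull of the centres in $I$ at time $\delta t$. By (\ref{count}) their expected number is at most $C(1+(\delta t)^{1/3}H)$. Apply (\ref{hole}), (\ref{count}) and the Cauchy--Schwarz inequality to the pieces of $I$ of length $1/k$. This gives $\E\,n_t(I\setminus I_0)\le C_{\delta,t}$.

After time $\delta t$, the process in $I_0$ does not depend on the centres outside it. In the coordinate $k(\cdot-x)$ its intensity is $D^2\,d\nu_k$, where $\nu_k$ is the image of $kP_m$. Since $m/k\to\infty$, on $[0,H]$ this measure approaches $f(x)\,dy$ weakly in probability, uniformly in $x$.

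The probability of exactly $j$ arrivals is an integral over the arrival times and over $\nu_k^{\otimes j}$. Its integrand is jointly continuous in the arrivals, the initial centres and $\nu_k$. So this probability is continuous in $\nu_k$, uniformly over initial sets of bounded size. The counts are uniformly integrable by (\ref{count}). For fixed $H$ we may therefore replace $\nu_k$ by $f(x)\,dy$ in the limit.

After this replacement, a piece of $I_0$ of rescaled length $u$ splits into $Y\bigl(((1-\delta)tf(x))^{1/3}u\bigr)$ pieces. By (\ref{ideal}), the upper limit over $k$ in (\ref{local}) is at most
\[
C_t(\eps+\delta)+C_\eps\bigl(H^{-1}+(\delta t)^{1/3}\bigr)+C_{\delta,t}H^{-1}.
\]
Let $H\to\infty$, then $\delta\to0$, then $\eps\to0$. This proves (\ref{local}).

At the times $t_\pm=\bigl((1\pm\eps)/(\beta\int f^{1/3})\bigr)^3$, the limiting density in (\ref{local}) is $(1\pm\eps)\lambda^*$. For large $H$ and $k$, with probability at least $1-\eps$,
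\[
\sum_I\Bigl|n_{t_\pm}(I)-(1\pm\eps)k\int_I\lambda^*\Bigr|\le\frac{\eps k}2
\]
for both signs. On this event the $k$-th centre arrives between $t_-$ and $t_+$, and $\Xi_H\le3\eps$. This is (R2). On the same event the seeds include the centres present at time $t_-$. Adding centres does not increase $\sum g_i^4$, so (R1) follows from (\ref{hole}).
\end{proof}

\subsection{Proof of Theorem \ref{main}}

By Lemma \ref{unif} it is enough to treat $\nu=P$. Part (a) follows from Lemmas \ref{relax} and \ref{seeds} and Theorem \ref{zador}. Part (c) follows from Lemma \ref{fixed}, (\ref{gapcost}) and Theorem \ref{zador}.

For part (b), Lemmas \ref{relax} and \ref{seeds} give $k^2J(z,P)\le B(f)+o_P(1)$ for the first run, and hence for the best run. For the lower bound, fix a finite partition of $[0,1]$ into intervals $I$. Given the sample, Hoeffding's inequality shows that the fraction of seeds in $I$ differs from $P_m(I)$ by more than $\eps$ with probability at most $2e^{-2k\eps^2}$. So all of $e^{o(k)}$ runs start with $kP(I)+o_P(k)$ centres in $I$. By Theorem \ref{flux} and $m^{2/5}=o(k)$, they all end with $kP(I)+o_P(k)$ centres in $I$.

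If $I$ contains $N$ centres, they cut it into at most $N+1$ pieces. A piece of length $u$ costs at least $u^3\min_If/12$. By convexity,
\[
k^2J(z,P)\ge\sum_I\frac{|I|^3\min_If}{12\,P(I)^2}-o_P(1).
\]
As the partition is refined, the sum tends to $\frac1{12}\int f^{-1}=B(f)$. This proves (b).

Finally let $k\le m\le Ck$. Call an open interval between consecutive sample points a \emph{hole}. When the seeds are sample points, a hole never contains two centres. Indeed, a centre can move into a hole only if its cell contains the whole hole, and then no other centre is in the hole or can move into it. No centre leaves the convex hull of the sample.

Fix a large $H$. By Chebyshev's inequality, with probability tending to $1$ a fixed positive fraction of the windows of length $2H/k$ contain no sample point. Each of them contains an interval of length $H/k$ without centres.

Let $a_0,\dots,a_k$ be the integrals of $f^{1/3}$ over the pieces into which the centres cut $[0,1]$, and let $\bar a$ be their mean. For large $H$ we have just shown that the $a_i$ exceeding $2\bar a$ have sum at least $c$. Therefore
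\[
\sum a_i^3-(k+1)\bar a^3=\sum(a_i-\bar a)^2(a_i+2\bar a)\ge c\,\bar a^2 .
\]
If $J(z,P)\le2J_{opt}(P)$, all pieces have length $o(1)$, and so $12J(z,P)\ge(1-o(1))\sum a_i^3$. By Theorem \ref{zador}, $12J_{opt}(P)\sim(k+1)\bar a^3=\bar a^2\int f^{1/3}$. The last assertion follows. \qed

\section{Conclusions}

For a smooth positive density on an interval, the complete $k$-means++ algorithm is asymptotically optimal as soon as the number of points per cluster grows. The complete $k$-means-random algorithm needs of the order of $k^{3/2}$ points per cluster, unless the density is uniform. Below that size the iteration evens out the centres locally but keeps their large-scale density, so the seeding decides the final cost.

Three further consequences follow from the proofs.
\begin{itemize}
\item The order $m^{2/5}$ in Theorem \ref{flux} is exact. Take a non-uniform $f$ satisfying (A), and any $k\to\infty$ with $k=o(m^{2/5})$. By Lemma \ref{fixed}, a positive fraction of the random seeds must pass any point $x$ with $\int_0^xf\ne\int_0^x\lambda^*$.
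\item The lower bound in part (b) uses only (A$'$). For a single Gaussian $\int f^{-1}=\infty$. So the population approximation ratio of $k$-means-random tends to infinity whenever $k\le m=o(k^{5/2})$.
\item The exponent is due to the randomness of the sample. If the data are $m$ equally spaced quantiles of $P$, then $\disc(I)\le2/m$, and the noise terms in (\ref{rec}) have total size $O(k^2/m)$. Lemma \ref{fixed} then holds as soon as $m/k^2\to\infty$.
\end{itemize}

We have not determined the limiting ratio when $m/k^{5/2}$ tends to a positive constant. Our proofs use the order of the line, and the corresponding question in higher dimensions remains open.

\end{document}
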